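\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ol}{\overline}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\sloppy

\title{Coded Power Control: A Short Proof of the Information Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Larrousse and Lasaulce characterized the joint distributions that two
decision-makers (DMs) can implement when they communicate only through their
actions. In their model the alphabets are finite, DM~1 knows an i.i.d. state
sequence in advance, and DM~2 sees the past states and, through a memoryless
channel, the past actions of DM~1. We give a short, self-contained proof of
their theorem, including the case of equality in the information constraint.
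In each block, both DMs sample from their own conditional distribution by
means of one shared table of exponential variables, a device taken from the
Poisson matching method of Li and Anantharam. The play intended by DM~1 is
then exactly i.i.d. with the target law. DM~2 can recompute past intentions
from past states, so its errors never propagate, and a single application of
Chebyshev's inequality bounds their probability. Fixing the tables yields
deterministic strategies. No typical sets, coding rates, or covering, packing
or Markov lemmas are used.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that two decision-makers (DMs) act repeatedly and share a payoff which
depends on a random state. The first knows the coming states but has no link
to the second, who only gets a noisy view of what the first has done. Each
action of DM~1 must then earn payoff now and also tell DM~2 what to do later.
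When the actions are transmit power levels, this is the coded power control of
Larrousse and Lasaulce \cite{LL}. Their main theorem concerns finite
alphabets, i.i.d. states which DM~2 learns after each stage, and a memoryless
observation channel driven by the action of DM~1. It describes all attainable
long-run behaviors by one inequality between mutual informations. The purpose
of this paper is to give a simpler proof of that theorem.

The noiseless case is due to Gossner, Hern\'andez and Neyman \cite{GHN}. Cuff
and Zhao \cite{CZ} treated it by information-theoretic methods, without
revealing the states to DM~2. For noisy observations, \cite{LL} proves
necessity and sketches sufficiency, using a source code and a channel code
whose analysis is referred to the Markov and packing lemmas. Detailed proofs,
in more general models, were given by Larrousse, Lasaulce and Bloch \cite{LLB}
and by Le~Treust \cite{LT}. Both rest on block-Markov coding with joint
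typicality. The construction of \cite{LLB} has a special code for the first
block, and \cite{LT} devotes a separate appendix to the case of equality.

From these works we keep the idea that the actions of DM~1 in one block
announce the actions of DM~2 in the next. We replace the two codes by the
sampling rule of Li and El~Gamal \cite{LE}, applied jointly to a channel input
and a reconstruction as in the source-channel scheme of Li and Anantharam
\cite[Th.~4]{LA}. Liu and Li \cite{LiuLi} use the same rule to simulate target
distributions in acyclic networks where each node transmits once. Our
contribution consists of two observations which make the rule fit the repeated
problem. First, the actions that DM~1 intended for DM~2 in a block are
determined by the tables and the states up to the end of that block. DM~2 can
therefore recompute them afterwards, whatever it actually played. This removes
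both error propagation and the start-up code. Second, if each block is
slightly shorter than the previous one, with occasional resets, then the same
construction works with or without equality in the constraint. Shrinking
blocks also occur, for another purpose, in feedback coding \cite{OW}.

\section{Problem statement}
\label{sec:problem}

The model is that of \cite{LL}. The state alphabet $\mc{X}_0$, the action
alphabets $\mc{X}_1,\mc{X}_2$ and the observation alphabet $\mc{Y}$ are
finite. The states $X_{0,1},X_{0,2},\dots$ are i.i.d. with law $\rho$. Over a
horizon of $T$ stages, the actions $X_{1,i}$ and $X_{2,i}$ at stage $i$ are
given by deterministic maps
\begin{equation}\label{eq:strategies}
\begin{aligned}
\sigma_i &: \mc{X}_0^T\times\mc{X}_1^{i-1}\to\mc{X}_1,\\
\tau_i &: \mc{X}_0^{i-1}\times\mc{Y}^{i-1}\times\mc{X}_2^{i-1}\to\mc{X}_2 .
\end{aligned}
\end{equation}
The observation $Y_i$ is the output of a memoryless channel $\Gamma(y|x_1)$
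with input $X_{1,i}$. We realize it as a function of $X_{1,i}$ and of a noise
variable, the noise variables being i.i.d. and independent of the states.

\begin{definition}[Implementability]
A distribution $\ol{Q}$ on $\mc{X}_0\times\mc{X}_1\times\mc{X}_2$ is called
implementable when strategies can be chosen so that, for every triple $a$,
\begin{equation}\label{eq:implementable}
\lim_{t\to\infty}\frac1t\sum_{i=1}^t
\Pr\big[(X_{0,i},X_{1,i},X_{2,i})=a\big]=\ol{Q}(a).
\end{equation}
\end{definition}

This limit can be read in two ways. Either $T=\infty$ and there is one pair of
(measurable) strategies, or $T=t$ and there is one pair for each horizon. Our
proof covers both readings.

\section{Main analytical result}
\label{sec:main}

Notation: logarithms are natural, $A^i=(A_1,\dots,A_i)$, and a subscript $Q$
on $H$ or $I$ indicates the underlying law.

\begin{thm}\label{thm:main}
In the model of Sec.~\ref{sec:problem}, let $\ol{Q}$ have marginal $\rho$ on
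$\mc{X}_0$, and put $Q(x_0,x_1,x_2,y)=\ol{Q}(x_0,x_1,x_2)\Gamma(y|x_1)$. Then
$\ol{Q}$ is implementable if and only if
\begin{equation}\label{eq:constraint}
I_Q(X_0;X_2)\le I_Q(X_1;Y|X_0,X_2).
\end{equation}
Moreover, if \eqref{eq:constraint} holds and $T=\infty$, there is a pair of
deterministic strategies under which the empirical distribution of
$(X_{0,i},X_{1,i},X_{2,i})_{i\le t}$ tends to $\ol{Q}$ almost surely.
\end{thm}

The equivalence is \cite[Th.~1]{LL}. The last assertion is obtained on the way.

\subsection{Proof of Theorem 1}
\label{sec:proof}

To save indices we write $(S,X,U)$ for $(X_0,X_1,X_2)$ and set
\[
R=I_Q(S;U),\qquad C=I_Q(X;Y|S,U).
\]

\begin{IEEEproof}[Converse proof]
We follow the entropy count of \cite[Sec.~V-B]{CZ}, with a noise term as in
\cite{LL}. Assume \eqref{eq:implementable}, and let $J$ be uniform on
$\{1,\dots,t\}$ and independent of the play. Given $(S_J,X_J,U_J)$, the law of
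$Y_J$ is $\Gamma(\cdot|X_J)$, so the law of $(S_J,X_J,U_J,Y_J)$ tends to $Q$.
We have
\begin{align*}
tH(S_J,Y_J|U_J)
&\stackrel{(a)}{\ge}\sum_{i=1}^t H(S_i,Y_i|S^{i-1},Y^{i-1})\\
&\stackrel{(b)}{=}H(S^t)+\sum_{i=1}^t H(Y_i|S^t,Y^{i-1})\\
&\stackrel{(c)}{\ge}H(S^t)+\sum_{i=1}^t H(Y_i|X_i)\\
&\stackrel{(d)}{=}tH(S_J)+tH(Y_J|X_J).
\end{align*}
Here (a) holds because $U_J$ is a function of $(J,S^{J-1},Y^{J-1})$. Both sides
of (b) equal $H(S^t,Y^t)$. In (c) we also condition on $X_i$ and use the
channel law. In (d) the states are i.i.d. and $H(Y_i|X_i)$ is linear in the
law of $X_i$. Divide by $t$ and let $t\to\infty$. By continuity of entropy,
and since $H_Q(Y|X)=H_Q(Y|S,X,U)$,
\[
0\le H_Q(S,Y|U)-H_Q(S)-H_Q(Y|X)=C-R,
\]
which is \eqref{eq:constraint}.
\end{IEEEproof}

\begin{IEEEproof}[Implementability]
We begin with the sampling rule. A \emph{table} on a finite set $\mc{Z}$ is a
family $(E(z))_{z\in\mc{Z}}$ of independent exponential variables of mean~1.
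For a distribution $p$ on $\mc{Z}$, let
\[
Z(p)=\argmax_{z\in\mc{Z}}\ p(z)/E(z),
\]
with ties broken in a fixed order. The following lemma is a finite form of the
Poisson matching lemma \cite{LA}. The calculation that proves it appears in
\cite{MJ}.

\begin{lem}\label{lem:match}
$Z(p)$ has law $p$. If $p,q$ are distributions on $\mc{Z}$ and $p(z)q(z)>0$,
then
\[
\Pr[Z(q)\ne z\mid Z(p)=z]\le p(z)/q(z).
\]
\end{lem}

\begin{IEEEproof}[Proof of Lemma \ref{lem:match}]
Put $m(z')=\max\{\frac{p(z')}{p(z)},\frac{q(z')}{q(z)}\}$, so that $m(z)=1$.
Up to a null set, $Z(p)=Z(q)=z$ means that $E(z')>m(z')E(z)$ for all
$z'\ne z$. This has probability
\[
\int_0^\infty e^{-r}\prod_{z'\ne z}e^{-m(z')r}\,dr=\frac{1}{\sum_{z'}m(z')}.
\]
For $q=p$ the value is $p(z)$, which gives the first claim. In general
$\sum_{z'}m(z')\le 1/p(z)+1/q(z)$, so the conditional probability of $Z(q)=z$
is at least $(1+p(z)/q(z))^{-1}\ge 1-p(z)/q(z)$.
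\end{IEEEproof}

Now assume $R\le C$, and take $T=\infty$ first.

\emph{Step 1: the strategies.}
Divide time into rounds $k=1,2,\dots$, and divide round $k$ into $k$ blocks of
lengths
\begin{equation}\label{eq:lengths}
k\cdot k^4,\quad (k-1)\cdot k^4,\quad\dots,\quad 1\cdot k^4 .
\end{equation}
Number all blocks consecutively by $b=1,2,\dots$, add an empty block $0$, and
let $n_b$ be the length of block $b$. A bold letter such as $\mb{S}_b$ denotes
the sequence of values in block $b$. Marginals and conditionals of $Q$ extend
to sequences as products, for instance $Q(\mb{u}|\mb{s})=\prod_iQ(u_i|s_i)$.
Conditional laws given null events are fixed arbitrarily.

For each $b\ge0$, give both DMs a table $E_b$ on
$\mc{X}_1^{n_b}\times\mc{X}_2^{n_{b+1}}$, with sampling rule $Z_b$. The
tables, the states and the noise are mutually independent. The tables will be
frozen in Step~4.

DM~1 computes its own actions $X_i$ together with a \emph{plan}
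$V_i\in\mc{X}_2$ for the actions of DM~2. Recursively for $b\ge0$, it sets
\begin{equation}\label{eq:dm1}
\begin{aligned}
p_b(\mb{x},\mb{u})&=Q(\mb{x}|\mb{S}_b,\mb{V}_b)\,Q(\mb{u}|\mb{S}_{b+1}),\\
(\mb{X}_b,\mb{V}_{b+1})&=Z_b(p_b).
\end{aligned}
\end{equation}
By induction, $\mb{V}_b$ is a function of $\mb{S}_1,\dots,\mb{S}_b$ and
$E_0,\dots,E_{b-1}$. \emph{Hence DM~2 knows $\mb{V}_b$ exactly at the end of
block $b$.} At that moment it computes
\begin{equation}\label{eq:dm2}
\begin{aligned}
q_b(\mb{x},\mb{u})&=Q(\mb{x}|\mb{S}_b,\mb{V}_b,\mb{Y}_b)\,Q(\mb{u}),\\
(\widehat{\mb{X}}_b,\mb{U}_{b+1})&=Z_b(q_b),
\end{aligned}
\end{equation}
and it plays $\mb{U}_{b+1}$ in block $b+1$. For fixed tables, these strategies
have the form \eqref{eq:strategies}.

\emph{Step 2: the quadruples $(S_i,X_i,V_i,Y_i)$ are i.i.d. with law $Q$.}
For $b=0,1,\dots$, reveal $\mb{S}_{b+1}$, then $(\mb{X}_b,\mb{V}_{b+1})$, then
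$\mb{Y}_b$. Each uses fresh randomness: the states of block $b+1$, the table
$E_b$, and the noise of block $b$. By the first claim of
Lemma~\ref{lem:match}, their joint law given everything revealed earlier is
\begin{multline*}
Q(\mb{s}_{b+1})\cdot Q(\mb{x}_b|\mb{s}_b,\mb{v}_b)\,
Q(\mb{v}_{b+1}|\mb{s}_{b+1})\cdot\Gamma(\mb{y}_b|\mb{x}_b)\\
=Q(\mb{x}_b,\mb{y}_b|\mb{s}_b,\mb{v}_b)\,Q(\mb{s}_{b+1},\mb{v}_{b+1}).
\end{multline*}
Multiplying over $b=0,\dots,B$ and summing out $(\mb{s}_{B+1},\mb{v}_{B+1})$
leaves $\prod_{b=1}^B Q(\mb{s}_b,\mb{x}_b,\mb{v}_b,\mb{y}_b)$, as claimed.

\emph{Step 3: almost surely, DM~2 follows the plan except in the first block
of each round and in finitely many other blocks.}
If $C=0$, then $R=0$. Under $Q$, the variable $U$ is then independent of $S$,
and $X$ is independent of $Y$ given $(S,U)$. Thus $q_b=p_b$ almost surely, and
DM~2 always follows the plan.

Let $C>0$. Condition on $(\mb{S}_b,\mb{V}_b,\mb{S}_{b+1})$, which fixes $p_b$
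and is independent of $E_b$, and then on the value of $Z_b(p_b)$. Now
$\mb{Y}_b$ is a function of the noise of block $b$ alone, so it is
conditionally independent of $E_b$. Conditioning on $\mb{Y}_b$ as well
therefore fixes $q_b$ without further changing the law of the table.
Lemma~\ref{lem:match} applies, and averaging gives
\begin{equation}\label{eq:error}
\Pr[\mb{U}_{b+1}\ne\mb{V}_{b+1}]\le\mathbb{E}\min\{1,e^{-L_b}\},
\end{equation}
where $L_b$ is the value of $\log(q_b/p_b)$ at $(\mb{X}_b,\mb{V}_{b+1})$:
\begin{multline*}
L_b=\sum_{i\in\text{block }b}\log\frac{Q(X_i|S_i,V_i,Y_i)}{Q(X_i|S_i,V_i)}\\
-\sum_{i\in\text{block }b+1}\log\frac{Q(V_i|S_i)}{Q(V_i)}.
\end{multline*}
By Step~2, all the probabilities in this formula are almost surely positive,
and the summands are independent and bounded by a constant depending only on
$Q$. Their mean is $C$ in the first sum and $R$ in the second. If blocks $b$
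and $b+1$ both belong to round $k$, it follows that
\[
\mathbb{E}L_b=n_bC-n_{b+1}R\ge k^4C,\qquad \operatorname{Var}L_b=O(k^5).
\]
By Chebyshev's inequality, \eqref{eq:error} is then at most
\[
e^{-k^4C/2}+\Pr[L_b<k^4C/2]=O(k^{-3}).
\]
Round $k$ contains $k-1$ such pairs of blocks, and
$\sum_k k\cdot k^{-3}<\infty$. The Borel--Cantelli lemma proves the claim.

\emph{Step 4: freezing the tables.}
Round $j$ has at least $j^6/2$ stages. So if stage $t$ lies in round $k$, then
$t\ge(k-1)^7/14$, whereas the first blocks of rounds $1,\dots,k$ contain at
most $k^6$ stages in all. By Step~3, almost surely $U_i=V_i$ for all but
$o(t)$ of the stages $i\le t$. By Step~2 and the strong law of large numbers,
the empirical distribution of $(S_i,X_i,U_i)_{i\le t}$ therefore tends to
$\ol{Q}$ almost surely. By Fubini's theorem, this stays true when the tables
are fixed at almost any realization. Fix one. The strategies are now
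deterministic, and bounded convergence gives \eqref{eq:implementable}.

For a finite horizon $T$ lying in round $k$, use the same strategies, with
DM~1 substituting a fixed symbol for the states after $T$. Only the last two
blocks meeting $\{1,\dots,T\}$ are affected. They contain at most $2k^5=o(T)$
stages, so \eqref{eq:implementable} also holds with $T=t$.
\end{IEEEproof}

\subsection{Comments on Theorem 1}
\label{sec:comments}

The proof gives a direct reading of the constraint. Both DMs sample the same
object, namely the current actions of DM~1 and the next actions of DM~2. DM~1
has seen the next states, which raises the log-likelihood of its sample by
$n_{b+1}R$ on average. DM~2 has seen the channel outputs, which raises the
log-likelihood of that same sample by $n_bC$ on average. DM~2 finds the sample
when its gain is clearly the larger one. The exponent in \eqref{eq:lengths}
serves only to make the Chebyshev bounds summable.

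Even when specialized to the present model, the typicality approach of
\cite{LL,LLB,LT} has four tasks to carry out. They are disposed of as follows.
\begin{itemize}
\item \emph{Finding a source codeword and decoding a channel codeword.} These
call for a covering argument, a packing argument and an intermediate rate.
Here encoding cannot fail, and \eqref{eq:error} is the only error bound.
\item \emph{Showing that the four sequences are jointly typical.} This is
replaced by the exact factorization in Step~2, in which the actions actually
played by DM~2 do not appear.
\item \emph{Starting the chain of blocks and keeping it intact.} A decoder
which uses its own previous estimate as side information must be started
correctly and must stay correct. Rule \eqref{eq:dm2} uses the true plan, which
is available even after a block has been played wrongly.
\item \emph{Reaching the case $R=C$.} No rate lies strictly between $R$ and
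$C$ in this case, so a further argument is needed. Here the margin comes from
\eqref{eq:lengths}, and $Q$ is never perturbed.
\end{itemize}
In the converse, for which we claim no novelty, the random stage $J$ makes the
convexity lemma of \cite{LL} unnecessary.

\section{Application to power control over interference channels}
\label{sec:application}

In the application of \cite{LL}, the state is a vector of channel gains, the
actions are power levels, all from finite sets, and the payoff
$w(x_0,x_1,x_2)$ is for instance the sum-rate. Let $w^*$ be the maximum of
$\mathbb{E}_{\ol{Q}}[w]$ over the nonempty compact set of distributions with
marginal $\rho$ that satisfy \eqref{eq:constraint}. Applied to a maximizer,
Theorem~\ref{thm:main} gives deterministic policies whose time-averaged payoff
tends to $w^*$ almost surely. When power levels are observed without noise,
rule \eqref{eq:dm2} is a search in one row of the table: transmitter~2 plays
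the sequence $\mb{u}$ that maximizes $Q(\mb{u})/E_b(\mb{X}_b,\mb{u})$.

The case of equality is the relevant one for this problem. Suppose that $w^*$
is smaller than $\mathbb{E}_\rho[\max_{x_1,x_2}w(X_0,x_1,x_2)]$, the payoff
under free communication. Then every maximizer has $R=C$. Indeed, if $R<C$,
mixing in a small amount of a distribution attaining the free-communication
payoff would preserve \eqref{eq:constraint}, by continuity, and would increase
the payoff.

\section{Concluding remarks}
\label{sec:conclusion}

The construction relies on two features of the model of \cite{LL}. DM~2 sees
the past states, which lets it recompute the plan, and its actions do not enter
the observation channel, which keeps its errors out of Step~2. The extensions
in \cite{LLB,LT} which drop one of these features are not reproved here. Like
random codebooks, the tables have size exponential in the block length, so the
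simplification concerns the proof and not the cost of running the strategies.

\begin{thebibliography}{10}

\bibitem{LL}
B.~Larrousse and S.~Lasaulce, ``Coded power control: Performance analysis,''
in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013; arXiv version, May 2014.

\bibitem{GHN}
O.~Gossner, P.~Hern\'andez, and A.~Neyman, ``Optimal use of communication
resources,'' \emph{Econometrica}, vol.~74, no.~6, pp.~1603--1636, 2006.

\bibitem{CZ}
P.~Cuff and L.~Zhao, ``Coordination using implicit communication,'' in
\emph{Proc. IEEE Inf. Theory Workshop}, 2011, arXiv:1108.3652.

\bibitem{LLB}
B.~Larrousse, S.~Lasaulce, and M.~R. Bloch, ``Coordination in distributed
networks via coded actions with application to power control,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, 2018, arXiv:1501.03685.

\bibitem{LT}
M.~Le~Treust, ``Joint empirical coordination of source and channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~63, 2017, arXiv:1406.4077.

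\bibitem{LE}
C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and
applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64,
2018.

\bibitem{LA}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability
via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67,
2021, arXiv:1812.03616.

\bibitem{LiuLi}
Y.~Liu and C.~T. Li, ``One-shot coding over general noisy networks,'' 2024,
arXiv:2402.06021.

\bibitem{OW}
J.~M. Ooi and G.~W. Wornell, ``Fast iterative coding techniques for feedback
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, 1998.

\bibitem{MJ}
R.~Moulton and Y.~Jiang, ``Maximally consistent sampling and the Jaccard index
of probability distributions,'' 2018, arXiv:1809.04052.

\end{thebibliography}

\end{document}
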